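\documentclass[reqno]{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}

\title[Power laws for Lyapunov spectra]{Power laws at the upper edge of the Lyapunov spectrum of noisy mean-field coupled maps}
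\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Lyapunov exponents of $N$ Lipschitz circle maps with additive noise and a Lipschitz mean-field coupling $h(x_i-x_j)$. We assume that the noise density is smooth and positive, that the slope of the one-particle map dominates that of $h$, and that the self-consistent transfer operator has a uniformly attracting fixed point at which the slope of the effective map has non-constant modulus. Let $\Lambda$ be the moment Lyapunov function of one particle of the infinite system. If the Fourier coefficients of $h'$, ordered by size, decay like $n^{-s+o(1)}$ with $s>1/2$, we prove that for every $\gamma\in(0,1)$ the $\lceil N^\gamma\rceil$-th exponent converges to $\Lambda(\theta)/\theta$, where $\theta=(1-\gamma)/(1-\gamma+s\gamma)$. The band of exponents above the one-particle value, predicted in the physics literature to have size $O(\log N)$, then has the size of a power of $N$. In particular, a system of individually stable particles can have $N^{\gamma+o(1)}$ positive exponents with $0<\gamma<1$. For smooth $h$, the $O(\log N)$ law holds if and only if $h$ is a trigonometric polynomial, and Fourier coefficients of exactly exponential decay give a band of size $(\log N)^2$.
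\end{abstract}

\maketitle

The number of unstable directions of a large dynamical system measures how many of its degrees of freedom take part in the chaotic motion. For short-range interactions this number is expected to be proportional to the size of the system. For mean-field coupled maps \cite{Kaneko,TanziReview}, in which each of $N$ units feels every other one with strength $1/N$, even its order of magnitude is a delicate matter.

The statistics of such systems are much better understood. As $N\to\infty$, the law of one unit evolves under a self-consistent transfer operator \cite{Galatolo,TanziReview}. For Lipschitz maps and couplings with sufficiently strong additive noise, Tenaglia and Tanzi \cite{TT} proved that the $N$-particle chain forgets its initial law at a rate independent of $N$, and that its equilibrium is within $O(N^{-1/2})$ of a product measure in the Dobrushin--Wasserstein distance. They also point to the broader problem of finding the geometric and statistical quantities which describe a system as its dimension grows. Here we take up the geometric side of this problem for noisy chains of the same form.

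If the particles were independent, all $N$ Lyapunov exponents would equal the exponent $\chi$ of one particle driven by the limiting mean field. Takeuchi, Chat\'e, Ginelli, Politi and Torcini \cite{TCGPT} found, by simulations and a heuristic argument, that this is true of the bulk of the spectrum but fails in bands at its edges. They proposed that these bands typically contain $O(\log N)$ exponents, and left open both the generality of this law and its theoretical basis. Velasco, L\'opez and Paz\'o \cite{VLP} studied the largest exponent, also non-rigorously, and related it to the first moment of the multipliers. The maps in both works are coupled through a single average. On the rigorous side, Koiller and Young \cite{KY} studied Lyapunov exponents of finite networks, and Ahmad and Tanzi \cite{AT} identified the growth rates seen by macroscopic observables when $N\to\infty$ before time does. The Lyapunov spectrum involves the opposite order of limits.

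We show that the logarithmic law is special to couplings of finite rank, and that the size of the upper band is set by the smoothness of the coupling. We consider the chains
\begin{equation}\label{chain}
x_i^{t+1}=f(x_i^t)+\frac1N\sum_{j=1}^N h(x_i^t-x_j^t)+\omega_i^t \mod 1,\qquad i=1,\dots,N,
\end{equation}
under Hypothesis \ref{H} below. This asks for a smooth positive noise density, the bound $|f'|>2\Lip(h)$, a uniformly attracting self-consistent state, and an effective one-particle map whose slope has non-constant modulus. The map $f$ need not be expanding or monotone.

Theorem \ref{thm1} bounds the number of exponents above a level $\lambda>\chi$ in terms of how well $h'$ is approximated by a few Fourier modes. Our main result, Theorem \ref{thm2}, shows that this bound gives the exact power of $N$ when the ordered Fourier coefficients $\sigma_n$ of $h'$ decay like $n^{-s+o(1)}$, with $s>1/2$. For $\lambda$ in an explicit interval above $\chi$, the number is
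\[
N^{\frac{\beta}{\beta+s}+o(1)},
\]
where $\beta=\beta(\lambda)$ is computed from a single particle. The spectrum thus has a non-trivial limit shape in the variable $\log k/\log N$, where $k$ is the index of the exponent. Theorem \ref{thm3} gives upper and lower bounds for smooth couplings. Corollary \ref{cor1} characterizes the couplings which obey the logarithmic law, among those with $h'$ H\"older or of bounded variation. Corollary \ref{cor2} concerns particles which are individually stable. It yields a system satisfying the assumptions of \cite{TT} whose equilibrium is exactly a product measure, and which has $N^{1/2+o(1)}$ positive exponents at every small non-zero coupling strength and none at zero coupling. We are not aware of an earlier prediction of these power laws. We do not treat the lower edge of the spectrum, maps with critical points, or systems without noise.

The exponent can be guessed as follows. Over a time of order $\log N$, the $n$ most expanding particles amplify a perturbation by about $(N/n)^{1+\beta}$, relative to growth at rate $\lambda$. Handing $n$ independent perturbations from one such group of particles to the next uses $n$ Fourier modes of the coupling, and costs a factor $n\sigma_n/N$. So $n$ perturbations can be sustained when $\sigma_n(N/n)^\beta>1$.

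For the upper bound we estimate fractional moments of the minors of the Jacobian. Fractional moments are a standard tool for disordered systems \cite{AM}, and the analogy between large matrix products and directed polymers appears in \cite{CD}. The lower bound is harder, since the entries of the Jacobian have both signs and the mean field may cancel the growth produced by the fast particles. We show that, apart from a few directions, a tangent vector which does not grow must produce an almost vanishing mean field, and that a subspace determined by the past has few such directions. A telescoping argument for Gram determinants then turns transient growth in most directions into growth of volume. Along the way we use a splitting of the noise in the manner of Nummelin \cite{Nummelin}, which includes the uniform component exploited in \cite{TT}, and a log-determinant potential familiar from stochastic regression \cite{LW}.

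Section \ref{sec1} contains the hypothesis and the statements. Theorems \ref{thm1} and \ref{thm2} are proved in Sections \ref{sec2} and \ref{sec3}. Section \ref{sec4} contains the proofs of Theorem \ref{thm3} and of the corollaries.

\section{Hypothesis and main results}\label{sec1}

Let $\T=\R/\Z$, and let $W^1$ be the Wasserstein distance on the space $\mathcal M_1(\T)$ of probability measures. In \eqref{chain}, the variables $\omega_i^t$ are i.i.d.\ with density $p$. For $\nu\in\mathcal M_1(\T)$ put $f_\nu:=f+h*\nu$. The self-consistent transfer operator is
\[
\cP(\nu)(dy)=\int p\bigl(y-f_\nu(x)\bigr)\,\nu(dx)\,dy.
\]

\begin{hypothesis}\label{H}
The following conditions hold.
\begin{enumerate}
\item[(H1)] The maps $f\colon\T\to\T$ and $h\colon\T\to\R$ are Lipschitz, and $\operatorname{ess\,inf}|f'|>2\Lip(h)$.
\item[(H2)] The density $p$ belongs to $C^\infty(\T)$ and is strictly positive.
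\item[(H3)] The operator $\cP$ has a fixed point $\rho$, and $\sup_\nu W^1(\cP^n(\nu),\rho)\to0$ as $n\to\infty$.
\item[(H4)] For the effective map $F:=f_\rho$, the function $|F'|$ is not almost everywhere constant.
\end{enumerate}
\end{hypothesis}

Condition (H3) holds under the strong noise hypothesis of \cite{TT}, by \cite[Theorem 1.3]{TT}. It also holds for any $f$ and any $p$ as in (H2) once $h$ is small, because $\cP$ has Lipschitz constant at most $1-\min p+\|p'\|_1\|h\|_\infty$ in total variation.

We fix Borel versions of $f'$ and $h'$ which satisfy their essential bounds everywhere. For almost every $x\in\T^N$, the Jacobian $J=J(x)$ of one step of \eqref{chain} is
\[
J_{ii}=f'(x_i)+\frac1N\sum_{j\ne i}h'(x_i-x_j),\qquad J_{ij}=-\frac1N h'(x_i-x_j)\quad(i\neq j).
\]
By (H1), the Euclidean operator norms $\|J\|$ and $\|J^{-1}\|$ are bounded uniformly in $x$ and $N$. By (H2), the chain has a unique stationary law, which is ergodic and absolutely continuous. We always work with the stationary chain $(x^t)_{t\in\Z}$. Put $A_t:=J(x^{t-1})\cdots J(x^0)$. The Lyapunov exponents $\lambda_1^N\ge\dots\ge\lambda_N^N$ are defined by
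\[
\Gamma_k:=\lambda_1^N+\dots+\lambda_k^N=\lim_{t\to\infty}\frac1t\,\E\log\|{\wedge^k}A_t\|,
\]
and we study their counting function
\[
\cN_N(\lambda):=\#\{k\colon\lambda_k^N>\lambda\}.
\]

A particle of the infinite system follows the chain $y^{t+1}=F(y^t)+\omega^t$. Its Lyapunov exponent and its \emph{moment Lyapunov function} are
\[
\chi:=\int\log|F'|\,d\rho,\qquad \Lambda(\theta):=\lim_{n\to\infty}\frac1n\log\E\prod_{t=1}^n|F'(y^t)|^\theta\quad(\theta\in\R).
\]
We recall some standard facts (see \cite{HH}). The operator
\begin{equation}\label{twisted}
U\mapsto\int p\bigl(y-F(\cdot)\bigr)|F'(y)|^\theta U(y)\,dy
\end{equation}
is compact on $C(\T)$, and its kernel is bounded above and away from zero. Hence $e^{\Lambda(\theta)}$ is a simple leading eigenvalue with a positive eigenfunction, and $\Lambda$ does not depend on the law of $y^1$. The function $\Lambda$ is analytic and convex, with $\Lambda(0)=0$ and $\Lambda'(0)=\chi$, and $\Lambda''(0)$ is the asymptotic variance of $\sum_t\log|F'(y^t)|$. Given the positions at even times, those at odd times are independent with densities bounded below, so this variance is positive by (H4). Thus $\Lambda$ is strictly convex, and $\theta\mapsto\Lambda(\theta)/\theta$ is an increasing homeomorphism from $(0,1)$ onto $(\chi,\Lambda(1))$. For $\lambda\in(\chi,\Lambda(1))$ we define $\theta(\lambda)\in(0,1)$ and $\beta(\lambda)>0$ by
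\[
\frac{\Lambda(\theta(\lambda))}{\theta(\lambda)}=\lambda,\qquad \beta(\lambda):=\frac1{\theta(\lambda)}-1.
\]
The function $\beta$ is continuous and decreases from $\infty$ to $0$.

Finally, list the non-zero integers as $m_1,m_2,\dots$ so that the numbers
\[
\sigma_n:=|\widehat{h'}(m_n)|
\]
are non-increasing. If $h'$ has infinitely many non-zero coefficients, we list only their frequencies. The $\sigma_n$ are the singular values of convolution by $h'$. For $d\ge0$, put $E_d:=(\sum_{n>d}\sigma_n^2)^{1/2}$.

\begin{theorem}\label{thm1}
Assume Hypothesis \ref{H}. Let $\theta\in(0,1]$ and $\lambda>\Lambda(\theta)/\theta$. There is $C>0$ such that, for all large $N$ and all $0\le d\le N$,
\begin{equation}\label{upper}
\cN_N(\lambda)\le C\Bigl(1+d\log N+\bigl(N^{1-\theta}E_d^\theta\bigr)^{\frac2{2-\theta}}\Bigr).
\end{equation}
In particular, $\cN_N(\lambda)$ is bounded if $\lambda>\Lambda(1)$, and
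\begin{equation}\label{universal}
\cN_N(\lambda)\le N^{\frac{\beta(\lambda)}{\beta(\lambda)+1/2}+o(1)}\qquad\text{if }\lambda\in(\chi,\Lambda(1)).
\end{equation}
Moreover, $\frac1N\sum_k|\lambda_k^N-\chi|\to0$.
\end{theorem}

Our main result identifies the upper part of the spectrum for couplings of finite smoothness.

\begin{theorem}\label{thm2}
Assume Hypothesis \ref{H}, and suppose that $\sigma_n=n^{-s+o(1)}$ for some $s>1/2$. Then the following statements hold.
\begin{enumerate}
\item For every $\lambda\in(\chi,\Lambda(1))$,
\begin{equation}\label{power}
\lim_{N\to\infty}\frac{\log\cN_N(\lambda)}{\log N}=\frac{\beta(\lambda)}{\beta(\lambda)+s}.
\end{equation}
\item If $k_N\to\infty$ and $\log k_N/\log N\to\gamma\in[0,1)$, then
\begin{equation}\label{shape}
\lim_{N\to\infty}\lambda^N_{k_N}=\frac{\Lambda(\theta)}{\theta},\qquad\text{where }\theta=\frac{1-\gamma}{1-\gamma+s\gamma}.
\end{equation}
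\end{enumerate}
\end{theorem}

Every $s>1/2$ occurs, because $\sum_m\pm m^{-s}\sin(2\pi mx)$ is continuous for almost every choice of signs \cite{Kahane}. When $p\equiv1$, the function $\beta$ does not depend on $h$. So the number $1/2$ in \eqref{universal} cannot be increased.

For smooth couplings the relevant quantity is the effective rank $\rk(z):=\#\{n\colon\sigma_n\ge z\}$.

\begin{theorem}\label{thm3}
Assume Hypothesis \ref{H}, and suppose that $h\in C^\infty(\T)$ is not a trigonometric polynomial. Let $\lambda\in(\chi,\Lambda(1))$, $\beta=\beta(\lambda)$ and $0<\varepsilon<\beta$. There is $C>0$ such that, for all large $N$,
\[
C^{-1}\rk(N^{-\beta+\varepsilon})\log N\le\cN_N(\lambda)\le C\rk(N^{-\beta-\varepsilon})\log N.
\]
In particular, if $\log(1/\sigma_n)\asymp n^a$ as $n\to\infty$ for some $a>0$, then $\cN_N(\lambda)\asymp(\log N)^{1+1/a}$.
\end{theorem}

\begin{corollary}\label{cor1}
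Assume Hypothesis \ref{H}, let $h'$ be H\"older continuous or of bounded variation, and let $\lambda\in(\chi,\Lambda(1))$. If $h$ is a trigonometric polynomial, then $\cN_N(\lambda)=O(\log N)$. Otherwise $\cN_N(\lambda)/\log N\to\infty$.
\end{corollary}

\begin{corollary}\label{cor2}
Under the assumptions of Theorem \ref{thm2}, suppose that $\chi<0<\Lambda(1)$. Then the number of positive exponents, their sum, and the Lyapunov dimension $\max\{k\colon\Gamma_k\ge0\}$ are all of the form $N^{\gamma+o(1)}$, where $\gamma=\beta(0)/(\beta(0)+s)\in(0,1)$.
\end{corollary}

\begin{example}
Let $p\equiv1$ and $h(z)=\epsilon\operatorname{dist}(z,\Z)$, and let $f$ be Lipschitz with $|f'|$ non-constant and $0<2\epsilon<\operatorname{ess\,inf}|f'|$. The positions $x_i^t$ are then independent and uniform, and $F'=f'$. Since $h'$ is a square wave, $s=1$, and \eqref{shape} becomes
\[
\lambda^N_{\lceil N^{1-\theta}\rceil}\longrightarrow\log\|f'\|_{L^\theta(\T)},\qquad0<\theta<1.
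\]
Take for $f$ a real-valued piecewise linear function with $|f'|=1/4$ on a set of measure $2/3$ and $|f'|=4$ elsewhere. This system satisfies the hypothesis of \cite{TT}, and $\Lambda(1/2)=0$. For $\epsilon=0$ all its exponents equal $-\frac13\log4$. For every $0<\epsilon<1/8$ it has $N^{1/2+o(1)}$ positive exponents.
\end{example}

\section{Proof of Theorem \ref{thm1}}\label{sec2}

From now on we assume Hypothesis \ref{H} and take $N$ large. Positive constants $C,c$ may change from line to line. They may depend on $f,h,p$ and on fixed parameters such as $\lambda,\theta,\varepsilon$, but not on $N$ or on any quantity allowed to vary with $N$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(\T)$.

Let $\cF_t$ be generated by $(x^u)_{u\le t}$, so that $A_t$ is $\cF_{t-1}$-measurable, and let $\mu_t$ be the empirical measure of $x^t$. Given $\cF_{t-1}$, the coordinates $x_i^t$ are independent. Their densities are translates of $p$, and the average of these densities is the density of $\cP(\mu_{t-1})$. Put
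\[
S_N(\lambda):=\sum_k(\lambda_k^N-\lambda)_+=\max_{0\le k\le N}(\Gamma_k-k\lambda).
\]
Since the exponents are uniformly bounded,
\begin{equation}\label{SN}
(\lambda-\lambda')\,\cN_N(\lambda)\le S_N(\lambda')\le C\cN_N(\lambda')\qquad(\lambda'<\lambda).
\end{equation}

We call $x^t$ \emph{$\delta$-good} if $\|h*(\mu_t-\rho)\|_\infty\le\delta$ and $|J_{ii}(x^t)-F'(x_i^t)|\le\delta$ for all $i$.

\begin{lemma}\label{good}
For every $\delta>0$ there is $C>0$ such that, with probability at least $1-Ce^{-N/C}$, the configuration $x^t$ is $\delta$-good and the densities of $\cP(\mu_{t-1})$ and $\rho$ differ by at most $\delta$ everywhere.
\end{lemma}

\begin{proof}
Apply Hoeffding's inequality to a finite net of $1$-Lipschitz functions. For each $\eta>0$ it gives $W^1(\mu_t,\cP(\mu_{t-1}))\le\eta$ outside an event of exponentially small probability. The map $\cP$ is uniformly continuous on the compact space $\mathcal M_1(\T)$. Hence the same holds for $W^1(\mu_t,\cP^n(\mu_{t-n}))$ with $n$ fixed, and then, by (H3), for $W^1(\mu_t,\rho)$. This controls $h*(\mu_t-\rho)$. It also controls the density of $\cP(\mu_{t-1})$, which depends continuously on $\mu_{t-1}$ in the uniform norm. Finally, by Hoeffding's inequality given $\cF_{t-1}$ and $x_i^t$, the average $\frac1N\sum_{j\neq i}h'(x_i^t-x_j^t)$ is within $\eta$ of $(h'*\cP(\mu_{t-1}))(x_i^t)$ outside an event of exponentially small probability. Since $F'=f'+h'*\rho$, a union bound over $i$ concludes the proof.
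\end{proof}

Both this section and the next use the following decomposition. Let $\Omega=-\Omega\subset\Z$ have at most $2N$ elements. Write $-h'=K^\flat+K^\sharp$, where $K^\flat$ is the part of the Fourier series with frequencies in $\Omega$. Then
\begin{equation}\label{split}
J=\operatorname{diag}(a_i)+B^\flat+B^\sharp,\qquad B^\flat_{ij}=\frac{K^\flat(x_i-x_j)}N,\qquad B^\sharp_{ij}=\mathbf 1_{i\ne j}\frac{K^\sharp(x_i-x_j)}N,
\end{equation}
where $a_i=J_{ii}-K^\flat(0)/N$. The matrix $B^\flat$ has rank at most $|\Omega|$, and $\|B^\flat\|\le\|K^\flat\|_\infty\le C\sqrt N$. In particular, for large $N$,
\begin{equation}\label{aclose}
|a_i-F'(x_i)|\le2\delta\qquad\text{at every $\delta$-good configuration.}
\end{equation}
We write $\Omega_d:=\{\pm m_1,\dots,\pm m_d\}$. If $\Omega\supset\Omega_d$, then $\|K^\sharp\|_2\le E_d$.

\begin{lemma}\label{minors}
Let $x_1,\dots,x_N$ be independent, with densities bounded by $\|p\|_\infty$. For any sets $I,I'$ of $j$ indices,
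\[
\E|\det B^\sharp_{I',I}|\le\bigl(C\sqrt j\,\|K^\sharp\|_2/N\bigr)^j.
\]
\end{lemma}

\begin{proof}
For $i\in I'$, let $R_i^-$ and $R_i^+$ be the sums of $K^\sharp(x_i-x_l)^2$ over the $l\in I$ with $l<i$ and with $l>i$, respectively. By Hadamard's inequality and the Cauchy--Schwarz inequality,
\[
N^j\,\E|\det B^\sharp_{I',I}|\le\E\prod_{i\in I'}\Bigl(\sqrt{R_i^-}+\sqrt{R_i^+}\Bigr)\le\sum_{X\subset I'}\Bigl(\E\prod_{i\in X}R_i^-\Bigr)^{\frac12}\Bigl(\E\prod_{i\in I'\setminus X}R_i^+\Bigr)^{\frac12}.
\]
In the first product on the right, the variable with the largest index in $X$ occurs in only one factor. Integrating in decreasing order of the indices, we bound each factor by $j\|p\|_\infty\|K^\sharp\|_2^2$. The second product is treated in increasing order. There are $2^j$ sets $X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By \eqref{SN}, it is enough to prove \eqref{upper} with $S_N$ in place of $\cN_N$. We use \eqref{split} with $\Omega=\Omega_d$.

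\medskip
\textbf{Step 1: a fractional moment of the minors.}
Let $\eta:=(\theta\lambda-\Lambda(\theta))/2$, and let $U$ be the leading eigenfunction of \eqref{twisted}, normalized so that $1\le U\le C$. Choose $\delta$ so small that, whenever $x^{t-1}$ is $\delta$-good,
\begin{equation}\label{onesite}
\E\bigl[(|F'(x_i^t)|+2\delta)^\theta\,U(x_i^t)\bigm|\cF_{t-1}\bigr]\le e^{\Lambda(\theta)+\eta}\,U(x_i^{t-1}).
\end{equation}
Fix $1\le k\le N$. Let $(e_S)$ be the standard basis of $\wedge^k\R^N$, indexed by the sets of $k$ indices, and define
\[
Z_t:=\sum_{S,S'}\bigl|(\wedge^kA_t)_{S,S'}\bigr|^\theta\prod_{i\in S}U(x_i^{t-1})\ \ge\ \|{\wedge^k}A_t\|^\theta.
\]
By \eqref{split} and multilinearity,
\[
(\wedge^kJ)e_S=\sum\pm\Bigl(\prod_{i\in S_0}a_i\Bigr)\det B^\flat_{I_1',I_1}\,\det B^\sharp_{I_2',I_2}\ e_{S_0\cup I_1'\cup I_2'}.
\]
The sum runs over the partitions $S=S_0\sqcup I_1\sqcup I_2$ and over the sets $I_1',I_2'$, disjoint from each other and from $S_0$, with $|I_1'|=|I_1|=:l$ and $|I_2'|=|I_2|=:j$.

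The minor of $B^\flat$ vanishes if $l>2d$, and is at most $(C\sqrt N)^l$ in modulus. The minor of $B^\sharp$ does not involve the coordinates in $S_0$, so it is independent of them given $\cF_{t-1}$. We now use the subadditivity of $z\mapsto z^\theta$, the bounds \eqref{aclose} and \eqref{onesite}, and Lemma \ref{minors} with Jensen's inequality. If $\mathcal B_t$ is the event that $x^{t-1}$ or $x^t$ is not $\delta$-good, we obtain $\E[Z_{t+1}\mathbf 1_{\mathcal B_t^c}\mid\cF_{t-1}]\le QZ_t$, where
\[
Q:=e^{k(\Lambda(\theta)+\eta)}\sum_{l=0}^{2d}(CN^3)^l\ \sum_{j=0}^k\binom kj\binom NjC^j\Bigl(\frac{\sqrt j\,E_d}N\Bigr)^{\theta j}.
\]

\medskip
\textbf{Step 2: proof of \eqref{upper}.}
The sum over $l$ is at most $N^{Cd}$. In the sum over $j$ we use $\binom kj\le e^{\eta k}\eta^{-j}$ and $\binom Nj\le(eN/j)^j$. With $q:=1-\theta/2$ and $Y:=C(N^{1-\theta}E_d^\theta)^{1/q}$, its $j$-th term is at most
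\[
e^{\eta k}(Y/j)^{qj}\le e^{\eta k}\,2^{-qj}\bigl((2Y)^j/j!\bigr)^q\le e^{\eta k}\,2^{-qj}e^{2Y}.
\]
Therefore $\log Q\le k\theta\lambda+C(1+d\log N+Y)$.

We always have $Z_{t+1}\le e^{CN}Z_t$ and $Q\ge e^{-CN}$. Using $\log z\le z$ outside $\mathcal B_t$, and then Lemma \ref{good}, we get
\[
\E\log\frac{Z_{t+1}}{QZ_t}\le1+CN\,\Prob(\mathcal B_t)\le C.
\]
Summing over $t$ gives $\theta\Gamma_k\le\log Q+C$. Hence $\Gamma_k-k\lambda\le C(1+d\log N+Y)$ for every $k$, which proves \eqref{upper}.

\medskip
\textbf{Step 3: the remaining assertions.}
Take $d=0$. The choice $\theta=1$ shows that $\cN_N(\lambda)$ is bounded for $\lambda>\Lambda(1)$. Letting $\theta\uparrow\theta(\lambda)$ gives \eqref{universal}.

Write $J=\operatorname{diag}(J_{ii})(I+X)$. The matrix $X$ has zero trace, and by (H1) its Hilbert--Schmidt norm is at most a constant smaller than $1$. So $\log\det(I+X)$ is bounded. By Lemma \ref{good}, $\Gamma_N=\E\log|\det J|=N\chi+o(N)$. Moreover, $S_N(\chi)\le N(\lambda-\chi)+S_N(\lambda)$ for $\lambda>\chi$, so \eqref{SN} and \eqref{universal} give $S_N(\chi)=o(N)$. It follows that
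\[
\sum_k|\lambda_k^N-\chi|=2S_N(\chi)-(\Gamma_N-N\chi)=o(N).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec3}

All our lower bounds come from the following proposition.

\begin{proposition}\label{lower}
Let $\lambda\in(\chi,\Lambda(1))$ and $\beta=\beta(\lambda)$. Let $n=n_N\to\infty$ be integers with the following properties.
\begin{enumerate}
\item[(i)] There is $\alpha>0$ such that $\sigma_n(N/n)^\beta\ge N^\alpha$ for large $N$.
\item[(ii)] For every $\varepsilon>0$ there is $\varepsilon'>0$ such that $E_{\lceil nN^\varepsilon\rceil}\le N^{-\varepsilon'}\sqrt n\,\sigma_n$ for large $N$.
\end{enumerate}
Then for every $\lambda'<\lambda$ there is $c>0$ such that $\cN_N(\lambda')\ge c\,n\log N$ for large $N$.
\end{proposition}

The proof rests on three lemmas. Until it is complete we fix $\lambda$, and write $\theta=\theta(\lambda)$ and $\beta=\beta(\lambda)$. For $v\in\R^N$ put
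\[
v(t):=e^{-\lambda t}A_tv.
\]
There is $C_1\ge1$ such that $e^{-C_1}|v(t)|\le|v(t+1)|\le e^{C_1}|v(t)|$. A \emph{past subspace} is an $\cF_{-1}$-measurable random subspace of $\R^N$ of constant dimension. If $V$ is a past subspace, then $A_tV$ is a past subspace for the chain shifted by $t$.

The first lemma says that volumes grow at a rate close to $\lambda$, or faster, if most directions grow transiently. Different directions may do so at different times.

\begin{lemma}\label{gram}
Let $T\ge1$ be an integer and let $R\ge1$. Let $\Delta(V)$ be the largest dimension of a subspace of $V$ on which $\sum_{t=1}^T|v(t)|^2\le R^2|v|^2$. If $\E\Delta(V)\le\eta k$ for every past subspace $V$ of dimension $k$, then
\[
\Gamma_k\ge k\bigl(\lambda-R^{-2}-2C_1\eta\bigr).
\]
\end{lemma}

\begin{proof}
Fix a deterministic subspace $V$ of dimension $k$. Let $G_t$ be the positive operator on $V$ associated with the quadratic form $|v(t)|^2$, and put
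\[
H_t:=G_{t+1}+\dots+G_{t+T},\qquad\varphi_t:=\log\det(G_t+H_t).
\]
Let $z_1,\dots,z_k$ be the eigenvalues of $G_t^{-1}H_t$. Since $G_{t+1}+H_{t+1}\ge H_t$,
\[
\varphi_t-\varphi_{t+1}\le\log\det(G_t+H_t)-\log\det H_t=\sum_{i=1}^k\log(1+z_i^{-1}).
\]
All the $z_i$ are at least $e^{-2C_1}$. By the min-max principle, the number of those not exceeding $R^2$ is $\Delta(A_tV)$, computed for the chain shifted by $t$. Hence $\E(\varphi_t-\varphi_{t+1})\le k(R^{-2}+3C_1\eta)$. On the other hand, $\varphi_0\ge0$ and
\[
\varphi_t\le2\log\|{\wedge^k}A_t\|-2k\lambda t+C_{k,T},
\]
with $C_{k,T}$ independent of $t$. Sum the bound on the increments up to time $t$, divide by $2t$ and let $t\to\infty$.
\end{proof}

Given $\Omega$ as in \eqref{split}, the \emph{mean field} produced by $v$ at time $t$ is the trigonometric polynomial
\[
M_tv:=\frac1N\sum_{j=1}^Nv_j(t)\,K^\flat(\cdot-x_j^t).
\]
It satisfies $\|M_tv\|_2\le C|v(t)|$. With $a_i(t):=a_i(x^t)$ and $\psi(t):=B^\sharp(x^t)v(t)$, the tangent dynamics is
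\begin{equation}\label{tangent}
e^\lambda v_i(t+1)=a_i(t)v_i(t)+(M_tv)(x_i^t)+\psi_i(t).
\end{equation}

The second lemma says that a past subspace is unlikely to have many directions with a very small mean field.

\begin{lemma}\label{observe}
Fix $\varepsilon\in(0,1)$. Let $n\le N$ satisfy $\sigma_n\ge N^{-\beta}$, let $\Omega\supset\Omega_n$, and put $\tau:=\sqrt n\,\sigma_n/N$. Let $V$ be a past subspace of dimension $k$. The probability that $V$ contains an $n$-dimensional subspace on which
\begin{equation}\label{silent}
\|M_tv\|_2\le e^tN^{-\varepsilon}\tau|v|\qquad\text{for all }0\le t\le\log N
\end{equation}
is at most $Ck/(n\log N)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a single time.}
In this step we condition on $\cF_{t-1}$. Let $W$ be an $\cF_{t-1}$-measurable subspace of dimension $n$, and define
\[
X\colon W\to\mathbb C^n\cong\R^{2n},\qquad Xw:=\sum_jw_j\bigl(e^{-2\pi\mathrm i\,m_lx_j^t}\bigr)_{l=1}^n.
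\]
We claim that the expected number of singular values of $X$ above $c\sqrt n$ is at least $cn$.

Let $X'$ be an independent copy of $X$, and let $u_j$ be the projection on $W$ of the $j$-th coordinate vector. Then $Y:=X-X'=\sum_j\zeta_ju_j^{\mathsf T}$, with independent centred vectors $\zeta_j\in\R^{2n}$. The frequencies $m_l$ are distinct and non-zero, and the density of $x_j^t$ is bounded above and below. Therefore
\[
|\zeta_j|^2\le4n,\qquad\E|\zeta_j|^2\ge cn,\qquad\E\langle\zeta_j,z\rangle^2\le C|z|^2\quad(z\in\R^{2n}).
\]
Also $\sum_j|u_j|^2=\sum_{i,j}\langle u_i,u_j\rangle^2=n$. It follows that $\E\tr Y^{\mathsf T}Y\ge cn^2$. In the expansion of $\tr(Y^{\mathsf T}Y)^2$, only the terms whose four indices are equal in pairs have non-zero mean, so
\[
\E\tr(Y^{\mathsf T}Y)^2\le16n^2\sum_{i,j}\langle u_i,u_j\rangle^2+2\sum_{i\ne j}|u_i|^2|u_j|^2\,\E\langle\zeta_i,\zeta_j\rangle^2\le Cn^3.
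\]
Apply the Paley--Zygmund inequality to a uniformly chosen eigenvalue of $Y^{\mathsf T}Y$. For a small $c$, it shows that $Y$ has on average at least $2cn$ singular values above $2c\sqrt n$. Their number is at most the total number of singular values of $X$ and $X'$ above $c\sqrt n$, which proves the claim.

By Parseval's identity, $\|M_tv\|_2\ge\sigma_n|Xv(t)|/N$ when $v(t)\in W$. So $W$ has a subspace, of expected dimension at least $cn$, such that
\begin{equation}\label{loud}
\|M_tv\|_2\ge c\tau|v(t)|\qquad\text{whenever $v(t)$ belongs to it.}
\end{equation}

\medskip
\textbf{Step 2: a logarithmic number of times.}
Let $t_1:=\lfloor\varepsilon\log N/(4C_1)\rfloor$, so that $e^t\le e^{C_1t}\le N^{\varepsilon/4}$ for $t\le t_1$. Define
\[
R_t:=N^{\varepsilon/2}\tau^{-1}M_t|_V,\qquad O_t:=\sum_{0\le u<t}R_u^*R_u,\qquad\Psi_t:=\log\det(I+O_t).
\]
The sequence $\Psi_t$ is non-decreasing, $\Psi_0=0$, and $\Psi_{t_1}\le Ck\log N$ because $\tau\ge N^{-\beta-1}$. Let $\mathcal A_t\in\cF_{t-1}$ be the event that $O_t$ has at least $n$ eigenvalues in $[0,1]$. These events decrease with $t$. On a subspace satisfying \eqref{silent}, we have $\langle O_{t_1}v,v\rangle\le t_1N^{-\varepsilon/2}|v|^2\le|v|^2$. So it is enough to bound $\Prob(\mathcal A_{t_1})$.

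On $\mathcal A_t$, choose measurably $n$ orthogonal eigenvectors of $O_t$ with eigenvalues in $[0,1]$. Let $\Pi$ be the orthogonal projection on their span $V_t'$. Then $(I+O_t)^{-1}\ge\frac12\Pi$, and
\[
\Psi_{t+1}-\Psi_t=\log\det\bigl(I+R_t(I+O_t)^{-1}R_t^*\bigr)\ge\log\det\bigl(I+\tfrac12R_t\Pi R_t^*\bigr).
\]
For $t<t_1$, apply Step 1 to $W=A_tV_t'$. By \eqref{loud}, the operator $R_t\Pi$ has on average at least $cn$ singular values above $cN^{\varepsilon/4}$. Hence $\E(\Psi_{t+1}-\Psi_t)\ge c\,n\log N\,\Prob(\mathcal A_t)$. Summing over $t<t_1$ gives $c\,t_1n\,\Prob(\mathcal A_{t_1})\le Ck$, as required.
\end{proof}

The third lemma says that, outside a few directions, a vector which does not grow has a very small mean field. Its proof uses the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}: if $X_i$ are independent centred $d_1\times d_2$ matrices with $\|X_i\|\le B$, and both $\|\sum\E X_iX_i^{\mathsf T}\|$ and $\|\sum\E X_i^{\mathsf T}X_i\|$ are at most $\Sigma$, then
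\begin{equation}\label{bernstein}
\Prob\Bigl(\Bigl\|\sum X_i\Bigr\|\ge z\Bigr)\le(d_1+d_2)\exp\Bigl(-\frac{z^2/2}{\Sigma+Bz/3}\Bigr)\qquad(z>0).
\end{equation}

\begin{lemma}\label{amplify}
Fix $\varepsilon\in(0,1)$. Suppose that $\Omega$ contains all $m$ with $|m|\le N^\varepsilon$, and that $N^\varepsilon(k+|\Omega|)\le r\le N^{1-\varepsilon}$. Put
\[
\varrho:=\frac{N^\varepsilon}{\sqrt r}\Bigl(\frac rN\Bigr)^{1/\theta}+(\log N)^3\,\frac{\|K^\sharp\|_2}N.
\]
There is an integer $T\le C\log N$ with the following property. Every past subspace $V$ of dimension $k$ has a random subspace $V^*$, defined on an extension of the probability space, such that
\[
\E(k-\dim V^*)\le C\log N+Ck(\log N)^{-2}
\]
and
\[
\|M_tv\|_2\le e^t\varrho\max_{0\le u\le T}|v(u)|\qquad\text{for all $v\in V^*$ and }0\le t\le\log N.
\]
\end{lemma}

\begin{proof}
We use a small parameter $\delta$, which is fixed in Step 4. The constants $C$ in Steps 1--4 do not depend on it. We call an event \emph{negligible} if, for fixed $\delta$, its probability is at most $e^{-N^c}$ for large $N$.

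\medskip
\textbf{Step 1: a set of fast particles.}
By strict convexity, $g_0:=\Lambda'(\theta)-\lambda>0$. The Legendre transform of $\Lambda$ at $\Lambda'(\theta)$ equals $\theta\Lambda'(\theta)-\Lambda(\theta)=\theta g_0$. Fix $\eta>0$ so small that
\[
g:=g_0-2\eta>0\qquad\text{and}\qquad\frac g{\theta g_0+\eta}\ge\frac1\theta-\frac\varepsilon2.
\]
For the one-particle chain with $y^1$ uniform, let $P_b$ be the probability that
\begin{equation}\label{fast}
\prod_{u=1}^b|F'(y^u)|\ge e^{b(\Lambda'(\theta)-\eta)}=e^{b(\lambda+g+\eta)}.
\end{equation}
Since $\Lambda$ is finite and differentiable on $\R$, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives $\liminf_bb^{-1}\log P_b\ge-\theta g_0$. With $c_0:=\frac12\min p$, we can thus fix $b$ such that
\[
\pi_b:=c_0\,2^{-(b-1)/b}P_b\ge e^{-b(\theta g_0+\eta)}.
\]
Let $L$ be the largest multiple of $b$ not exceeding $\log(N/r)/(\theta g_0+\eta)$. Then $b\le L\le C\log N$, and
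\begin{equation}\label{Lchoice}
\pi_*:=c_0\,\pi_b^{L/b}\ge c_0\frac rN,\qquad e^{-gL}\le CN^{\varepsilon/2}\Bigl(\frac rN\Bigr)^{1/\theta}.
\end{equation}

Divide $\{0,\dots,L\}$ into the blocks $\{0\}$, $\{1,\dots,b\}$, $\{b+1,\dots,2b\}$, and so on. To each particle $i$ we attach a path $(y_i^u)_{u=0}^L$ and Bernoulli marks $(\xi_i^u)_{u=0}^L$. The path restarts from an independent uniform point at the first time of each block, and follows the one-particle chain inside the block. The mark $\xi_i^u$ has mean $q_u:=c_0$ at the first time of a block, and $q_u:=2^{-1/b}$ otherwise. All paths and marks are independent of each other and of $\cF_{-1}$.

We couple them with the chain one time after another, independently for each $i$. Given the history before time $u$, let $Q_i$ be the density of $y_i^u$, and let $\bar Q_i$ be the density which \eqref{chain} prescribes for $x_i^u$. If $\bar Q_i\ge q_uQ_i$ everywhere, set $x_i^u=y_i^u$ when $\xi_i^u=1$, and draw $x_i^u$ from $(\bar Q_i-q_uQ_i)/(1-q_u)$ when $\xi_i^u=0$. Otherwise draw $x_i^u$ from $\bar Q_i$ independently. Let $\cG_u$ be generated by $\cF_u$ and by the paths and marks up to time $u$. Given $\cG_{u-1}$, the coordinates $x_i^u$ are still independent with densities $\bar Q_i$.

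Say that $i$ \emph{succeeds} in a block if all its marks in the block equal $1$ and, for blocks other than $\{0\}$, its path satisfies \eqref{fast} on the block. Let $\cL$ be the set of particles which succeed in every block. Each particle belongs to $\cL$ independently with probability $\pi_*$. By Lemma \ref{good} and Chernoff's bound, outside a negligible event,
\begin{equation}\label{event}
x^0,\dots,x^L\text{ are $\delta$-good}\qquad\text{and}\qquad|\cL|\ge N\pi_*/2\ge c_0r/2.
\end{equation}

Take $\delta$ so small that $p(\cdot+z)\ge2^{-1/b}p$ for $|z|\le\delta$. On the event \eqref{event}, induction on $u$ gives $x_i^u=y_i^u$ for all $i\in\cL$ and $0\le u\le L$. For $j\in\{0,1\}$ and $j\le u\le L$, define
\[
w_i^{j,u}:=\prod_{t=j}^ue^{-\lambda}a_i(t),\qquad\bar w_i^{j,u}:=\prod_{t=j}^ue^{-\lambda}F'(y_i^t).
\]
For $i\in\cL$, \eqref{fast} gives $|\bar w_i^{j,u}|\ge C^{-1}e^{(g+\eta)u}$. On \eqref{event}, the ratio $w_i^{j,u}/\bar w_i^{j,u}$ is positive and its logarithm is at most $C\delta(u+1)$ in modulus, by \eqref{aclose}. So, for small $\delta$,
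\begin{equation}\label{weights}
\frac1{|w_i^{j,u}|}\le Ce^{-gu},\qquad\Bigl|\frac1{w_i^{j,u}}-\frac1{\bar w_i^{j,u}}\Bigr|\le C\delta(u+1)e^{-gu}\qquad(i\in\cL).
\end{equation}

\medskip
\textbf{Step 2: sampling the mean field on $\cL$.}
Let $|\cdot|_\cL$ be the Euclidean norm of the restriction of a vector to $\cL$. For $j\in\{0,1\}$, let $\Pi_j$ be the orthogonal projection of $\R^\cL$ on
\[
\Bigl\{v(j)|_\cL\colon v\in V,\ \sum_{i\in\cL}v_i(j)=0\Bigr\}.
\]
It has rank at most $k$, annihilates the constant vectors, and is determined by $\cG_{j-1}$ and $\cL$. We claim that, outside a negligible event, the following bounds hold for all $j\in\{0,1\}$, all $j\le u\le L$, and all real trigonometric polynomials $\phi$ with frequencies in $\Omega$:
\begin{align}
\bigl|(\phi(y_i^0))_i\bigr|_\cL&\ge\sqrt{|\cL|/2}\,\|\phi\|_2,\qquad\bigl|(\phi(y_i^u))_i\bigr|_\cL\le C\sqrt{|\cL|}\,\|\phi\|_2,\label{sample}\\
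\bigl|\Pi_j\bigl(\phi(y_i^u)/\bar w_i^{j,u}\bigr)_{i\in\cL}\bigr|&\le\delta e^{-gu}\sqrt{|\cL|}\,\|\phi\|_2.\label{orthogonal}
\end{align}

Condition on $\cG_{j-1}$ and on $\cL$, with $|\cL|\ge c_0r/2$. Since a block starts at time $j$, the paths $(y_i^j,\dots,y_i^L)$ with $i\in\cL$ are i.i.d. The blocks are independent, so each $y_i^u$ has density at most $\|p\|_\infty/P_b$. When $j=0$, the points $y_i^0$ are uniform. Let $d:=|\Omega|$, and let $\mathbf e(y)\in\R^d$ list the values at $y$ of the real orthonormal trigonometric basis with frequencies in $\Omega$. Then $|\mathbf e(y)|^2=d$ and $\int\mathbf e\,\mathbf e^{\mathsf T}dy=I$.

For \eqref{sample}, apply \eqref{bernstein} to the matrices $\mathbf e(y_i^u)\mathbf e(y_i^u)^{\mathsf T}$ minus their means, with $B=2d$, $\Sigma=Cd|\cL|$ and $z=|\cL|/2$.

For \eqref{orthogonal}, put $z_i:=e^{gu}\mathbf e(y_i^u)/\bar w_i^{j,u}$, so that $|z_i|\le C\sqrt d$ and $\E z_iz_i^{\mathsf T}\le CI$. The $z_i$ have a common mean and $\Pi_j$ annihilates constants. Hence, with $e_i$ the coordinate vectors of $\R^\cL$,
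\[
\sum_{i\in\cL}(\Pi_je_i)z_i^{\mathsf T}=\sum_{i\in\cL}(\Pi_je_i)(z_i-\E z_i)^{\mathsf T}.
\]
We have $\sum_i|\Pi_je_i|^2\le k$ and $\sum_i(\Pi_je_i)(\Pi_je_i)^{\mathsf T}=\Pi_j$. So \eqref{bernstein} applies with $B=C\sqrt d$, $\Sigma=C(k+d)$ and $z=\delta\sqrt{|\cL|}$.

In both cases the exceptional event is negligible, because $|\cL|\ge cN^\varepsilon(k+d)$. A union bound over $j$ and $u$ proves the claim.

\medskip
\textbf{Step 3: the remaining frequencies.}
Let $w$ be a $\cG_{u-1}$-measurable unit vector. Given $\cG_{u-1}$ and $x_i^u$, the variables $K^\sharp(x_i^u-x_l^u)$ with $l\ne i$ are independent, and their variances are at most $C\|K^\sharp\|_2^2$. Since $p$ is smooth, their means are bounded in modulus by
\[
\|K^\sharp\|_2\Bigl(\sum_{|m|>N^\varepsilon}|\hat p(m)|^2\Bigr)^{1/2}\le\frac{\|K^\sharp\|_2}{\sqrt N}.
\]
As $\sum_l|w_l|\le\sqrt N$, we obtain
\begin{equation}\label{secondmoment}
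\E\bigl[(B^\sharp(x^u)w)_i^2\bigm|\cG_{u-1}\bigr]\le C\|K^\sharp\|_2^2/N^2.
\end{equation}

The probability $\Prob(i\in\cL\mid\cG_u)$ is at most the indicator of success in all blocks before the one containing $u$, times the probability of success in all blocks after it. This bound is $\cG_{u-1}$-measurable, and its mean is at most $C\pi_*$. Multiply \eqref{secondmoment} by it, and sum over $i$ and over an orthonormal basis of $A_uV$. This shows that the map
\[
A_uV\to\R^\cL,\qquad w\mapsto(B^\sharp(x^u)w)|_\cL,
\]
has expected squared Hilbert--Schmidt norm at most $CkN\pi_*\|K^\sharp\|_2^2/N^2$. So the expected number of its singular values above $(\log N)^2\sqrt{N\pi_*}\,\|K^\sharp\|_2/N$ is at most $Ck(\log N)^{-4}$. We remove the corresponding directions for each $u\le L$, and impose two more linear conditions. This gives a subspace $V_0^*\subset V$, of expected codimension at most $2+Ck(\log N)^{-3}$, on which
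\begin{equation}\label{constraints}
\sum_{i\in\cL}v_i(0)=\sum_{i\in\cL}v_i(1)=0,\qquad|\psi(u)|_\cL\le(\log N)^2\sqrt{N\pi_*}\,\frac{\|K^\sharp\|_2}N|v(u)|\quad(0\le u\le L).
\end{equation}
On the negligible events of Steps 1 and 2 we replace $V_0^*$ by $\{0\}$. This adds at most $1$ to the expected codimension.

\medskip
\textbf{Step 4: solving backwards along the fast particles.}
Let $v\in V_0^*$ be non-zero. For $i\in\cL$ and $j\in\{0,1\}$, iterating \eqref{tangent} gives
\[
v_i(j)=\frac{v_i(L+1)}{w_i^{j,L}}-e^{-\lambda}\sum_{u=j}^L\frac{(M_uv)(y_i^u)+\psi_i(u)}{w_i^{j,u}}.
\]
By \eqref{constraints}, the vector on the left is fixed by $\Pi_j$. Apply $\Pi_j$ to the right side. In the terms containing $M_uv$, replace $w$ by $\bar w$ and use \eqref{orthogonal}. The error made is controlled by \eqref{weights} and \eqref{sample}. These bounds hold for all $\phi$ at once, so it does not matter that $M_uv$ depends on the paths. With \eqref{Lchoice}, \eqref{event} and \eqref{constraints} for the other terms, we find
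\begin{equation}\label{backward}
\frac{|v(j)|_\cL}{\sqrt{|\cL|}}\le C\delta\sum_{u=0}^L(u+1)e^{-gu}\|M_uv\|_2+\frac{C\varrho}{\log N}\max_{0\le u\le L+1}|v(u)|.
\end{equation}
By \eqref{tangent}, $(M_0v)(y_i^0)=e^\lambda v_i(1)-a_i(0)v_i(0)-\psi_i(0)$ for $i\in\cL$. The lower bound in \eqref{sample} therefore shows that $\|M_0v\|_2$ is also bounded by the right side of \eqref{backward}, with a larger $C$. Put $g':=\min\{1,g/2\}$, and fix $\delta$ so small that $C\delta\sum_{u\ge0}(u+1)e^{-(g-g')u}\le\frac12$. For large $N$,
\begin{equation}\label{recursion}
\|M_0v\|_2\le\frac12\max_{0\le u\le L}e^{-g'u}\|M_uv\|_2+\frac\varrho2\max_{0\le u\le L+1}|v(u)|\qquad(v\in V_0^*).
\end{equation}

\medskip
\textbf{Step 5: iteration in time.}
Let $T_1:=\lceil C_2\log N\rceil$ with a large constant $C_2\ge1$, and let $T:=T_1+L+1$. For each $0\le t\le T_1$, apply Steps 1--4 to $A_tV$ and to the chain shifted by $t$. The auxiliary variables for different $t$ can be placed on one probability space by taking them conditionally independent given the chain. Let $V^*$ be the intersection of the preimages in $V$ of the resulting subspaces. Its expected codimension satisfies the stated bound.

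For $v\in V^*$, put
\[
\bar v:=\max_{0\le u\le T}|v(u)|,\qquad\bar M:=\max_{0\le t\le T_1+L}e^{-g't}\|M_tv\|_2.
\]
If the second maximum is attained at some $t\le T_1$, the shifted form of \eqref{recursion} gives $\bar M\le\frac12\bar M+\frac12\varrho\bar v$. Otherwise $\bar M\le Ce^{-g'T_1}\bar v$, which is at most $\varrho\bar v$ for large $C_2$, since $\varrho\ge N^{-1/2-1/\theta}$. In both cases $\bar M\le\varrho\bar v$. As $g'\le1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Since $\sigma_n$ is bounded, (i) implies $n\le CN^{1-\alpha/\beta}$ and $\sigma_n\ge N^{-\beta}$. Fix $\varepsilon\in(0,1)$ with $5\varepsilon<\alpha/\beta$ and $(3\beta+3)\varepsilon<\alpha/2$. For a constant $\kappa\in(0,1)$ chosen below, put
\[
\Omega:=\Omega_{\lceil nN^\varepsilon\rceil}\cup\{m\colon|m|\le N^\varepsilon\},\qquad k:=\lfloor\kappa n\log N\rfloor,\qquad r:=nN^{3\varepsilon}.
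\]
Lemma \ref{amplify} applies for large $N$. Recall that $\tau=\sqrt n\,\sigma_n/N$ and $1/\theta=1+\beta$. By (i) and (ii),
\[
\frac\varrho\tau\le N^\varepsilon\Bigl(\frac rn\Bigr)^{\beta+\frac12}\frac{(n/N)^\beta}{\sigma_n}+(\log N)^3\frac{E_{\lceil nN^\varepsilon\rceil}}{\sqrt n\,\sigma_n}\le N^{-\alpha/2}+(\log N)^3N^{-\varepsilon'}\le N^{-2\varepsilon_1},
\]
for some $\varepsilon_1\in(0,1)$ independent of $\kappa$. Take $R:=N^{\varepsilon_1}$, and $T$ as in Lemma \ref{amplify}.

Let $V$ be a past subspace of dimension $k$, and let $V'\subset V$ be a subspace of dimension $\Delta(V)$ as in Lemma \ref{gram}. On $V'$ we have $\max_{0\le u\le T}|v(u)|\le R|v|$. So \eqref{silent} holds on $V'\cap V^*$, with $\varepsilon_1$ in place of $\varepsilon$. By Lemma \ref{observe}, $\dim(V'\cap V^*)<n$ outside an event of probability at most $C\kappa$. Hence
\[
\E\Delta(V)\le n+C\kappa k+\E(k-\dim V^*)\le(C\kappa+o(1))k,
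\]
where we used $n\to\infty$, and $C$ does not depend on $\kappa$. Lemma \ref{gram} now gives $\Gamma_k\ge k(\lambda-C\kappa-o(1))$. For small $\kappa$ and large $N$, it follows that $S_N(\lambda')\ge\Gamma_k-k\lambda'\ge k(\lambda-\lambda')/2$. We conclude by \eqref{SN}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Since $s>1/2$, we have $E_d=d^{1/2-s+o(1)}$. Put $\gamma(\lambda):=\beta(\lambda)/(\beta(\lambda)+s)$. This is a decreasing homeomorphism from $(\chi,\Lambda(1))$ onto $(0,1)$.

\medskip
\textbf{Step 1: the upper bound in \eqref{power}.}
Let $0<\theta<\theta(\lambda)$, and put $\gamma:=(1-\theta)/(1-\theta+s\theta)$ and $d:=\lceil N^\gamma\rceil$. Then $1-\theta+\theta\gamma(\frac12-s)=\gamma(1-\frac\theta2)$, so \eqref{upper} gives $\cN_N(\lambda)\le N^{\gamma+o(1)}$. As $\theta\uparrow\theta(\lambda)$, the number $\gamma$ tends to $\gamma(\lambda)$.

\medskip
\textbf{Step 2: the lower bound in \eqref{power}.}
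Let $0<\gamma<\gamma(\lambda)$, and choose $\lambda_+\in(\lambda,\Lambda(1))$ with $\gamma<\gamma(\lambda_+)$. We apply Proposition \ref{lower} at the level $\lambda_+$, with $n:=\lceil N^\gamma\rceil$. Condition (i) holds because $(1-\gamma)\beta(\lambda_+)>s\gamma$. Condition (ii) holds because
\[
E_{\lceil nN^\varepsilon\rceil}=N^{-\varepsilon(s-1/2)+o(1)}\sqrt n\,\sigma_n.
\]
Thus $\cN_N(\lambda)\ge N^\gamma$ for large $N$.

\medskip
\textbf{Step 3: the limit shape.}
Let $\gamma$ and $\theta$ be as in \eqref{shape}, and put $\lambda_*:=\Lambda(\theta)/\theta$. If $\gamma>0$ then $\gamma(\lambda_*)=\gamma$, and if $\gamma=0$ then $\lambda_*=\Lambda(1)$. For $\chi<\lambda<\lambda_*$, \eqref{power} gives $\cN_N(\lambda)\ge k_N$ for large $N$, that is, $\lambda_{k_N}^N>\lambda$. For $\lambda>\lambda_*$ we have $\cN_N(\lambda)<k_N$ for large $N$, that is, $\lambda_{k_N}^N\le\lambda$. This follows from \eqref{power} when $\gamma>0$, and from the boundedness statement in Theorem \ref{thm1} when $\gamma=0$.
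\end{proof}

\section{Smooth couplings and subextensive chaos}\label{sec4}

\begin{proof}[Proof of Theorem \ref{thm3}]
Since $h$ is smooth, $\sigma_n$ and $E_n$ decay faster than any power of $n$. Since it is not a trigonometric polynomial, all the $\sigma_n$ are positive. So for every $z>0$ the rank $\rk(N^{-z})$ tends to infinity and is $N^{o(1)}$.

For the lower bound, put $n:=\rk(N^{-\beta+\varepsilon})$, so that $\sigma_n\ge N^{-\beta+\varepsilon}$. Choose $\lambda_+>\lambda$ with $\beta(\lambda_+)>\beta-\varepsilon/2$. Then $\sigma_n(N/n)^{\beta(\lambda_+)}\ge N^{\varepsilon/2-o(1)}$, which is condition (i) of Proposition \ref{lower} at the level $\lambda_+$. Condition (ii) follows from the rapid decay of $E_d$. The proposition gives $\cN_N(\lambda)\ge cn\log N$.

For the upper bound, put $d:=\rk(N^{-\beta-\varepsilon})$. For every $\eta\in(0,2)$,
\[
E_d^2\le N^{-(\beta+\varepsilon)(2-\eta)}\sum_n\sigma_n^\eta,
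\]
and the series converges. Hence $E_d\le CN^{-\beta-\varepsilon/2}$. Define $\theta<\theta(\lambda)$ by $1/\theta-1=\beta+\varepsilon/2$. Then $N^{1-\theta}E_d^\theta\le C$, and \eqref{upper} gives $\cN_N(\lambda)\le Cd\log N$.

Finally, if $\log(1/\sigma_n)\asymp n^a$, then $\rk(N^{-z})\asymp(\log N)^{1/a}$ for every $z>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
If $h$ is a trigonometric polynomial, apply \eqref{upper} with a fixed $d$ such that $E_d=0$. Otherwise all the $\sigma_n$ are positive, and we can let $n=n_N\to\infty$ so slowly that $n=N^{o(1)}$ and $\sigma_n=N^{o(1)}$. Then condition (i) of Proposition \ref{lower} holds at any level $\lambda_+\in(\lambda,\Lambda(1))$. Moreover, $E_d\le Cd^{-c}$ for $d\ge1$. This follows from Jackson's approximation theorem if $h'$ is H\"older continuous, and from $|\widehat{h'}(m)|\le C/|m|$ if $h'$ has bounded variation. So (ii) holds too, and $\cN_N(\lambda)\ge c\,n_N\log N$.
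\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
The number of positive exponents is $\cN_N(0)$, and their sum is $S_N(0)$. Let $D_N$ be the Lyapunov dimension, and let $\chi<\lambda_-<0<\lambda_+<\Lambda(1)$. Since $\Gamma_k\le k\lambda_-+S_N(\lambda_-)$ for every $k$, \eqref{SN} gives
\[
\lambda_+\cN_N(\lambda_+)\le S_N(0)\le C\cN_N(0),\qquad\cN_N(0)\le D_N\le\frac{C\cN_N(\lambda_-)}{|\lambda_-|}.
\]
Apply \eqref{power}, and then let $\lambda_\pm\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} M. Ahmad and M. Tanzi. Observable Lyapunov exponents for globally coupled maps in the mean-field limit. arXiv:2609.27484, 2026.

\bibitem{AM} M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. \emph{Comm. Math. Phys.}, 157:245--278, 1993.

\bibitem{CD} J. Cook and B. Derrida. Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights. \emph{J. Stat. Phys.}, 61:961--986, 1990.

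\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem{Galatolo} S. Galatolo. Self-consistent transfer operators: invariant measures, convergence to equilibrium, linear response and control of the statistical properties. \emph{Comm. Math. Phys.}, 395:715--772, 2022.

\bibitem{HH} H. Hennion and L. Herv\'e. \emph{Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness}. Lecture Notes in Mathematics 1766. Springer, 2001.

\bibitem{Kahane} J.-P. Kahane. \emph{Some Random Series of Functions}. Cambridge University Press, second edition, 1985.

\bibitem{Kaneko} K. Kaneko. Clustering, coding, switching, hierarchical ordering, and control in a network of chaotic elements. \emph{Physica D}, 41:137--172, 1990.

\bibitem{KY} J. Koiller and L.-S. Young. Coupled map networks. \emph{Nonlinearity}, 23:1121--1141, 2010.

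\bibitem{LW} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10:154--166, 1982.

\bibitem{Nummelin} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete}, 43:309--318, 1978.

\bibitem{TCGPT} K. A. Takeuchi, H. Chat\'e, F. Ginelli, A. Politi, and A. Torcini. Extensive and subextensive chaos in globally coupled dynamical systems. \emph{Phys. Rev. Lett.}, 107:124101, 2011.

\bibitem{TanziReview} M. Tanzi. Mean-field coupled systems and self-consistent transfer operators: a review. \emph{Boll. Unione Mat. Ital.}, 16:297--336, 2023.

\bibitem{TT} G. Tenaglia and M. Tanzi. Uniform in time propagation of chaos for noisy mean-field coupled maps. arXiv:2609.05769, 2026.

\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

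\bibitem{VLP} D. Velasco, J. M. L\'opez, and D. Paz\'o. Nonuniversal large-size asymptotics of the Lyapunov exponent in turbulent globally coupled maps. arXiv:2110.01949, 2021.

\end{thebibliography}

\end{document}
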